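# The Efficiency Bound for the Maximal Association with a Survival Outcome when the Prognostic Index Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strongest association between many predictors and a censored outcome is estimated, the remaining predictors can restore information lost to censoring. We determine exactly how much they restore when the outcome regression is too complex to be estimated consistently. Suppose that an unknown combination of $s$ of the $p$ predictors is prognostic, and that $s\log(p/s)/n\to\kappa$. We show that the local asymptotic minimax variance is the largest classical efficiency bound over auxiliary variables that leave at most $\kappa$ units of conditional mutual information between this index and the observed outcome. No regression model or covariance structure is assumed. A single stabilized one-step estimator attains the bound adaptively. Its normal calibration gives valid tests and lower confidence limits with no restriction on $p$. Under mild conditions, the classical bound for a known index is attainable only when $\kappa=0$, and the single-predictor bound is optimal exactly when $\kappa$ reaches an explicit information threshold. The same threshold holds for a design with independent predictors.

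## 1 Introduction

A study that screens many biomarkers against a censored event time typically reports the strongest marginal association and a confidence interval for it. The biomarkers that are not selected still matter for this interval. They help to predict how long a censored subject would have survived, so they can recover part of the information that censoring removes. This paper finds how much can be recovered when the predictors far outnumber the subjects.

Let $T$ be a transformed survival time and $\boldsymbol U=(U_1,\ldots,U_p)$ the predictors. We observe $\boldsymbol U$, $X=\min(T,C)$ and $\delta=1(T\le C)$, where $C$ is an independent censoring time. Huang, Luedtke and McKeague (2021), henceforth HLM, studied
$$
\Psi(P)=\max_{k\le p}|\Psi_k(P)|,\qquad \Psi_k(P)=\frac{\operatorname{Cov}(U_k,T)}{\operatorname{Var}(U_k)}.
$$
They derived the efficient influence function of $\Psi_k$ in the model whose only predictor is $U_k$. Using the stabilization of Luedtke and van der Laan (2018), they obtained a normal limit when $\log p=o(n^{1/4})$.

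That efficiency calculation leaves out the other $p-1$ predictors. The classical calculation that includes them gives a smaller variance, but its influence function involves a $p$-dimensional regression. Robins and Ritov (1997) showed that such bounds need not be uniformly attainable. This raises the question of which variance, if either, is the efficiency bound for the screening problem.

In general neither is. Let $Z$ be the leading predictor, and let $V=\boldsymbol\beta^{\mathsf T}\boldsymbol U$ be a prognostic index with $s$ unknown nonzero coefficients. Write $\sigma^2(W)$ for the classical efficiency bound for the slope on $Z$ when a variable $W$ that determines $Z$ is recorded. If $s\log(p/s)/n\to\kappa$, the local asymptotic minimax variance is
$$
\mathcal V(\kappa)=\max\big\{\sigma^2(W):\ I(V;X,\delta\mid W)\le\kappa\big\}, \tag{1}
$$
where $I$ is conditional mutual information. This number depends only on $\kappa$, the law of $(Z,V,T)$ and the censoring distribution.

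To interpret (1), think of $W$ as the learnable part of the predictors. Identifying the index takes about $n\kappa$ nats. If the index adds less than $\kappa$ nats per subject to $W$, the sample cannot reveal it.

The proof has two parts. For the lower bound, we hide the index among decoy predictors and show that the data are locally no more informative than $(W,X,\delta)$. For the upper bound, we learn strata sequentially in such a way that no sparse index adds more than $\kappa$ nats per subject to them. These strata need not converge. A stabilized estimator can still use them, because each term is evaluated on a new observation and only the average variance over the sequence matters.

Efficient estimation with auxiliary covariates under censoring goes back to Robins and Rotnitzky (1992); see also van der Laan and Robins (2003). In high dimensions, classical bounds for related missing data problems are attained when the regression is consistently estimable (Wager et al., 2016; Chernozhukov et al., 2018). Without consistency, Jiang et al. (2022) found the limiting variance of a particular cross-fitted estimator under a Gaussian design. Celentano and Wainwright (2023) and Jain et al. (2026) developed corrected estimators, and Gu et al. (2026) obtained minimax rates. These works treat specific procedures or rates, whereas (1) is an exact constant over all estimators.

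Our tools come from several sources. The lower bounds build on soft covering (Wyner, 1975; Han and Verdú, 1993; Steinberg, 1998) and the block structure of sparse superposition codes (Joseph and Barron, 2012). They are related to the all-or-nothing phenomenon in sparse regression (Reeves et al., 2019). The constraint in (1) also appears in relaxed common information (Gastpar and Sula, 2019). The stratification uses defensive forecasting (Vovk et al., 2005) and the minimax proof of calibration (Foster and Vohra, 1998; Hart, 2022). Its guarantee is a logarithmic-loss form of multicalibration (Hébert-Johnson et al., 2018; Garg et al., 2024), in the spirit of the entropic regularity lemma of Tao (2006).

Section 2 sets out the model. Section 3 gives the lower bound and its consequences, and Section 4 constructs the estimator that attains it. Section 5 compares other methods, and Section 6 discusses limitations. Proofs are in the Appendix.

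## 2 Preliminaries

We observe $n$ independent copies of $O=(X,\delta,\boldsymbol U)$ and write $R=(X,\delta)$. The outcome $T$ is restricted to a follow-up window, rescaled to $[0,1]$. The censoring time is independent of $(T,\boldsymbol U)$ and has survival function $G$. Put $H=1/G$. Logarithms are natural.

For a predictor $Z$ with slope $\psi$, the influence function of the slope in the absence of censoring is
$$
\phi=a(Z)\{T-ET-\psi(Z-EZ)\},\qquad a(z)=\frac{z-EZ}{\operatorname{Var}(Z)}.
$$
We write $\phi_k$ when $Z=U_k$. Fix a known small $\eta>0$. The model $\mathcal M_n$ consists of all distributions with $p=p_n$ predictors that satisfy the following conditions.

**(A.1)** $|U_k|\le1$ and $\operatorname{Var}(U_k)\ge\eta$ for every $k$.

**(A.2)** $G$ is continuous, $G(0)=1$, and $P(X=1)\ge\eta$.

**(A.3)** $E\phi_k^2\ge\eta$ for every $k$.

These parallel the boundedness, at-risk and non-degeneracy conditions of HLM.

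Let $\tilde H$ be nondecreasing and right-continuous with $\tilde H(0-)=\tilde H(0)=1$, and let $g:[0,1]\to[0,1]$. Define the augmented synthetic response
$$
Y(\tilde H,g)=\{\delta X+(1-\delta)g(X)\}\tilde H(X-)-\int_{[0,X)}g\,d\tilde H .
$$
Rearranging gives
$$
Y(\tilde H,g)-T=\int_{[0,X)}(T-g)\,d\tilde H-(1-\delta)\{T-g(X)\}\tilde H(X-). \tag{2}
$$
Let $E_C$ denote expectation over $C$ alone. Since $G\,dH+H\,dG=0$,
$$
E_C\{Y(\tilde H,g)-T\}=\int_{[0,T)}(T-g)\big\{G\,d(\tilde H-H)+(\tilde H-H)\,dG\big\}. \tag{3}
$$
When $\tilde H=H$, the right side of (2) is the integral of $-(T-g)H$ against the censoring martingale. Therefore
$$
E_C\{Y(H,g)-T\}=0,\qquad E_C\{Y(H,g)-T\}^2=\int_0^T(T-g)^2\,dH. \tag{4}
$$

Suppose that $Z$ is a function of a variable $W$, with $C$ independent of $(W,T)$. Put $\mu(W,t)=E(T\mid W,T>t)$, taken to be zero when the conditioning event is null. The classical efficient influence function based on $(W,R)$ is
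$$
\phi_W=\phi+a(Z)\{Y(H,\mu(W,\cdot))-T\}.
$$
It depends only on $(W,R)$. By (4), its variance is
$$
\sigma^2(W)=E\phi^2+E\Big[a(Z)^2\int_0^T\{T-\mu(W,t)\}^2\,dH(t)\Big]. \tag{5}
$$
The function $\mu$ minimizes the last term among all functions of $(W,t)$. Enlarging $W$ therefore cannot increase $\sigma^2(W)$.

## 3 The efficiency bound with many predictors

### 3.1 Local minimax theory

Fix $G$ and a law $\nu$ for $(Z,V,T)$ on $[-1,1]\times\mathbb R\times[0,1]$. Assume that the slope $\psi_0$ of $T$ on $Z$ is nonzero and that
$$
\eta<\min\{1/4,\ \operatorname{Var}(Z),\ \operatorname{Var}(T),\ E\phi^2,\ P(X=1)\}.
$$
An *auxiliary variable* is a Polish-valued $W$, jointly distributed with $(Z,V,T)\sim\nu$, such that $Z$ is a function of $W$. The censoring time is independent of all these variables. Define $\mathcal V(\kappa)$ as the supremum in (1) over auxiliary variables.

We consider the following regime.

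**(A.4)** The sparsity $s=s_n$ satisfies $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to\kappa\in[0,\infty)$.

This includes polynomial growth of $p$, and the superpolynomial growth considered by HLM.

Fix $0<\Delta<|\psi_0|$ and a sequence $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. Let $\mathcal P_n$ consist of those $P\in\mathcal M_n$ with censoring distribution $G$ for which there are $k$ and $\boldsymbol\beta$ such that:

- $\boldsymbol\beta$ has at most $s$ nonzero entries;
- the law of $(U_k,\boldsymbol\beta^{\mathsf T}\boldsymbol U,T)$ is within Prokhorov distance $\epsilon_n$ of $\nu$;
- $|\Psi_l(P)|\le|\Psi_k(P)|-\Delta$ for all $l\ne k$.

The outcome need not depend on the predictors only through the index. Throughout, $\ell:[0,\infty)\to[0,\infty)$ is a bounded, continuous, nondecreasing loss.

**Theorem 3.1.** *Under (A.4), every sequence of estimators $\hat\Psi_n$, possibly randomized, satisfies*
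$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}E_P\,\ell\big(\sqrt n\,|\hat\Psi_n-\Psi(P)|\big)\ \ge\ E\,\ell\big(|\mathcal N(0,\mathcal V(\kappa))|\big).
$$

The proof is in Appendix A. The estimators may use $\nu$, $G$, $s$ and the label of the leading predictor. Theorem 4.2 attains the bound without them.

### 3.2 When do the other predictors help?

Let $I_0=I(V;R\mid Z)$ be the information that the index adds to the leading predictor.

**Theorem 3.2.** *The supremum defining $\mathcal V(\kappa)$ is attained, and the following hold.*

*(i) $\mathcal V$ is concave and nondecreasing. Also $\mathcal V(0)=\sigma^2(Z,V)$, and $\mathcal V(\kappa)=\sigma^2(Z)$ for $\kappa\ge I_0$.*

*(ii) If $0<I_0<\infty$, then*
$$
\mathcal V(\kappa)\ge\sigma^2(Z,V)+\min(1,\kappa/I_0)\{\sigma^2(Z)-\sigma^2(Z,V)\}.
$$

*(iii) If $G$ is strictly decreasing on $[0,1]$ and $P(T=0)=P(Z=EZ)=0$, then $\mathcal V(\kappa)<\sigma^2(Z)$ for every $\kappa<I_0$.*

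Under the conditions of (ii) and (iii), $\mathcal V$ increases strictly on $[0,I_0]$ and is constant afterwards. There are then three regimes.

| Complexity | Minimax variance | Gain from the other predictors |
|---|---|---|
| $\kappa=0$ | $\sigma^2(Z,V)$ | as if the index were known |
| $0<\kappa<I_0$ | strictly between the two classical bounds | partial |
| $\kappa\ge I_0$ | $\sigma^2(Z)$ | none |

The least favorable designs in Theorem 3.1 have strongly dependent predictors. The threshold $I_0$ is not caused by this dependence.

Suppose that under $\nu$ the index $V$ is standard normal and independent of $Z$. Suppose also that $T$ has a conditional density $f(t\mid z,v)$, with respect to some probability measure, that is continuous in $v$ and bounded away from zero and infinity. Define a *base law* as follows: $U_1$ has the law of $Z$, the other predictors are independent random signs, and $T$ has conditional density
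$$
f\Big(\cdot\ \Big|\ U_1,\ s^{-1/2}\sum_{k\in S}U_k\Big)
$$
for some $S\subseteq\{2,\ldots,p\}$ of size $s$. Let $\mathcal P_n^{\rm ind}$ contain the laws with censoring distribution $G$ whose full-data density relative to some base law lies in $[1-\epsilon_n,1+\epsilon_n]$.

**Theorem 3.3.** *In this setting, assume (A.4). For large $n$, $\mathcal P_n^{\rm ind}$ is contained in a class of the form $\mathcal P_n$, with a possibly larger radius tending to zero. If $\log n=o(\log p)$ and $\kappa>I_0$, the conclusion of Theorem 3.1 holds over $\mathcal P_n^{\rm ind}$, with variance $\sigma^2(Z)$.*

For $\kappa<I_0$, Theorem 4.2 improves strictly on $\sigma^2(Z)$ over this class, under the conditions of Theorem 3.2(iii).

*Remark 3.4 (A closed form).* Let $Z$ be a random sign and $V=T\in\{t_0,1\}$, with $P(T=1\mid Z)=(1+\rho Z)/2$ and $0<\rho<1$. Put $g_0=G(t_0)<1$ and $\pi=P(T=1\mid W)$. With $\mathsf h$ denoting binary entropy,
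$$
\sigma^2(W)=E\phi^2+(g_0^{-1}-1)(1-t_0)^2E\{\pi(1-\pi)\},\qquad I(V;R\mid W)=g_0E\,\mathsf h(\pi).
$$
Now $\mathsf h(\pi)\ge4\pi(1-\pi)\log2$, with equality at $0$, $1/2$ and $1$. A variable $\pi$ supported on these points can put any mass up to $1-\rho$ at $1/2$. Hence
$$
\mathcal V(\kappa)=E\phi^2+\frac{(1-g_0)(1-t_0)^2}{4g_0^2\log 2}\,\kappa,\qquad 0\le\kappa\le(1-\rho)g_0\log2 .
$$
For positive $\kappa$ in this range, the inequality in Theorem 3.2(ii) is strict.

*Remark 3.5 (Orders of magnitude).* The Subtype C analysis in HLM has $n=293$ and $p=12950$ binary features. A ten-feature index gives $s\log(p/s)/n\approx0.24$. For jointly normal uncensored data with partial correlation $r$, we have $I_0=-\frac12\log(1-r^2)$, and truncation and censoring can only reduce it. This is below $0.24$ when $r^2<0.38$. Although the theory is asymptotic, this suggests that positive $\kappa$ is relevant at realistic sample sizes.

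## 4 Stabilized one-step estimator

Choose integers $q=q_n$ with $n/\log n\le q=o(n)$. Put $N=n-4q$ and $B=\lfloor\sqrt{n/q}\rfloor$, so that $B\to\infty$ and $B\le\sqrt{\log n}$. Attach an independent uniform variable $\zeta_i$ to each $O_i$, and let $\mathcal O_j=\sigma(O_1,\ldots,O_j)$. The construction has stages $j=q,\ldots,q+N-1$.

For any block of $q$ observations, estimate $H$ by the reciprocal of the Kaplan–Meier estimator of $G$. If fewer than $\eta q/2$ observations in the block have $X=1$, use the constant function $1$ instead. The estimate is always at most $2/\eta$.

Given such an estimate $\hat H$, a *KSV slope* (Koul et al., 1981) is the sample covariance of a predictor with $\delta X\hat H(X-)$, divided by the larger of its sample variance and $\eta$. At stage $j$, compute these slopes on the first $j$ observations, with $\hat H$ taken from the first $q$. Let $k_j$ label the largest in absolute value, and let $m_j\in\{-1,1\}$ be its sign.

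### 4.1 Learning the strata

Each stratum carries a forecast of the outcome. Every sparse index bets against these forecasts, and the forecasts are chosen so that the pooled winnings grow slowly. There are four ingredients, and all choices are made measurably.

**(i) Rounding.** Let $\bar z$ be $z$ rounded down to a multiple of $n^{-1/4}$. Let $\bar R$ be $R$ with $X$ rounded up to a positive multiple of $1/B$. Its range $\mathcal R$ has $2B$ points. Put $t_l=-\sqrt B+2l/\sqrt B$ for $0\le l\le B$. Let $[v]$ be the largest $t_l$ strictly below $v$, or $t_0$ if there is none.

**(ii) Candidate indices.** For each set $S$ of $d\le q$ predictors, call two vectors supported on $S$ equivalent if they give the same values $[\boldsymbol\beta^{\mathsf T}\boldsymbol U_i]$ for $i\le q$. List one representative of each class.

The classes are determined by the signs of $qB\le n$ affine functions on $\mathbb R^d$. By Sauer's lemma there are at most $(en/d)^d$ of them. We can therefore give the whole list probability weights $\pi$ such that, for entries arising from sets of size $d$,
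$$
\log\{1/\pi(\boldsymbol\beta)\}\le\log n+d\log(ep/d)+d\log(en/d). \tag{6}
$$

**(iii) Forecasts.** Let $\mathcal F$ contain the probability vectors on $\mathcal R$ that are proportional to a vector with entries in $\{1,\ldots,B^2\}$. Rounding upward shows that every probability vector $\rho$ satisfies $\rho\le(1+2/B)f$ for some $f\in\mathcal F$.

A stratum is a pair $w=(\bar z,f)$. Since $|\mathcal F|\le B^{4B}=n^{o(1)}$, there are at most $n^{1/3}$ strata for large $n$.

**(iv) Updating.** Suppose that strata $W_i=(\bar U_{i,k_{i-1}},f_i)$ have been assigned for $q<i\le j$. For each listed $\boldsymbol\beta$, define
$$
\hat f_{j\boldsymbol\beta}(r\mid v,w)=\frac{1+\#\{q<i\le j:\ [\boldsymbol\beta^{\mathsf T}\boldsymbol U_i]=v,\ W_i=w,\ \bar R_i=r\}}{2B+\#\{q<i\le j:\ [\boldsymbol\beta^{\mathsf T}\boldsymbol U_i]=v,\ W_i=w\}},
$$
$$
K_{j\boldsymbol\beta}=\prod_{i=q+1}^{j}\frac{\hat f_{i-1,\boldsymbol\beta}(\bar R_i\mid[\boldsymbol\beta^{\mathsf T}\boldsymbol U_i],W_i)}{f_i(\bar R_i)},\qquad K_j=\sum_{\boldsymbol\beta}\pi(\boldsymbol\beta)K_{j\boldsymbol\beta},
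$$
$$
F_j(r\mid\boldsymbol u,f)=K_j^{-1}\sum_{\boldsymbol\beta}\pi(\boldsymbol\beta)K_{j\boldsymbol\beta}\,\hat f_{j\boldsymbol\beta}\big(r\mid[\boldsymbol\beta^{\mathsf T}\boldsymbol u],(\bar u_{k_j},f)\big).
$$
For each $\boldsymbol u$, choose a distribution $\omega_j(\cdot\mid\boldsymbol u)$ on $\mathcal F$ such that
$$
\max_{r\in\mathcal R}\ \sum_{f\in\mathcal F}\omega_j(f\mid\boldsymbol u)\frac{F_j(r\mid\boldsymbol u,f)}{f(r)}\le1+\frac2B. \tag{7}
$$
Such a distribution exists by the minimax theorem for finite games. Indeed, against any law $\rho$ for $r$, a forecast with $\rho\le(1+2/B)f$ has expected payoff at most $1+2/B$, because $F_j(\cdot\mid\boldsymbol u,f)$ sums to one.

Let $c_j(\boldsymbol u,\zeta)=(\bar u_{k_j},f)$, where $\zeta$ is used to draw $f$ from $\omega_j(\cdot\mid\boldsymbol u)$. Set $W_{j+1}=c_j(\boldsymbol U_{j+1},\zeta_{j+1})$. The map $c_j$ is $\mathcal O_j$-measurable.

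### 4.2 The estimator

At stage $j$, write $Z=U_{k_j}$ and $W=c_j(\boldsymbol U,\zeta)$. Divide the next $3q$ observations into three consecutive windows of size $q$.

From the first window, compute an estimate $\hat H'$ of $H$ and the responses $\hat Y_i=\delta_iX_i\hat H'(X_i-)$. Let $\hat e$ and $\hat t$ be the sample means of $Z$ and $\hat Y$. Let $\hat v$ be the larger of $\eta$ and the sample variance of $Z$, and let $\hat\psi$ be the KSV slope.

Following van der Laan and Hubbard (1998), let $\hat\mu(w,t)$ be the average of $\hat Y_i/\hat H'(t)$ over subjects in this window with $c_j(\boldsymbol U_i,\zeta_i)=w$ and $X_i>t$. Truncate it at one, and set empty averages to zero.

From the second window, compute a new estimate $\hat H$ and put
$$
S_j(O)=\hat\psi+\frac{Z-\hat e}{\hat v}\Big\{Y\big(\hat H,\hat\mu(W,\cdot)\big)-\hat t-\hat\psi(Z-\hat e)\Big\}.
$$
Let $\hat\sigma_j^2$ be the larger of $\eta$ and the sample variance of $S_j$ in the third window. The stabilized estimator is
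$$
S_n^*=\frac1N\sum_j\frac{\bar\sigma_n}{\hat\sigma_j}\,m_jS_j(O_{j+3q+1}),\qquad \bar\sigma_n=\Big(\frac1N\sum_j\hat\sigma_j^{-1}\Big)^{-1}.
$$
Let $\Psi_n^*$ be the same weighted average of the numbers $m_j\Psi_{k_j}(P)$. Then $\Psi_n^*\le\Psi(P)$. Two-sided inference uses a separation condition that allows ties.

**(A.5)** Each of the $2p$ numbers $\Psi(P)\pm\Psi_k(P)$ is either at most $a_n$ or at least $b_n$, where $\sqrt n\,a_n\to0$ and $b_n\sqrt{q/\log(n\vee p)}\to\infty$.

**Theorem 4.1.** *For any sequence $p_n$ and any $P_n\in\mathcal M_n$,*
$$
\sqrt N\,\bar\sigma_n^{-1}(S_n^*-\Psi_n^*)\ \overset{d}{\longrightarrow}\ \mathcal N(0,1).
$$
*Under (A.5), and in particular under the global null, $\Psi_n^*$ can be replaced by $\Psi(P_n)$.*

Thus $S_n^*-z_{1-\alpha}\bar\sigma_n/\sqrt N$ is an asymptotically valid lower confidence limit, uniformly over $\mathcal M_n$.

**Theorem 4.2.** *Assume (A.4) and $\max(s,\log p)=o(q)$. For every sequence $P_n\in\mathcal P_n$,*
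$$
\bar\sigma_n^2\le\mathcal V(\kappa)+o_p(1).
$$
*Moreover,*
$$
\lim_{n\to\infty}\ \inf_{\hat\Psi_n}\ \sup_{P\in\mathcal P_n}E_P\,\ell\big(\sqrt n\,|\hat\Psi_n-\Psi(P)|\big)=E\,\ell\big(|\mathcal N(0,\mathcal V(\kappa))|\big),
$$
*and $S_n^*$ attains this limit.*

*Remark 4.3 (Adaptation).* Condition (A.4) implies $\max(s,\log p)=o(n)$, so a suitable $q$ always exists. If $n^{1+c}\le p\le\exp(n^{1-c})$ for some $c>0$, then $q=\lceil n/\sqrt{\log n}\rceil$ works for every finite $\kappa$. One estimator then attains all the bounds simultaneously.

*Remark 4.4 (Confidence intervals).* The interval $S_n^*\pm z_{1-\alpha/2}\bar\sigma_n/\sqrt N$ has asymptotically exact coverage uniformly over $\mathcal P_n$. Its length is at most $2z_{1-\alpha/2}\{\mathcal V(\kappa)+o_p(1)\}^{1/2}/\sqrt n$. No uniformly valid interval satisfies this length bound with a smaller constant. To see this, apply Theorem 3.1 to its midpoint, with losses that approximate an indicator.

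## 5 Competing methods

**Single-predictor augmentation.** The influence function targeted by HLM has variance $\sigma^2(Z)$. Under the conditions of Theorem 3.2(iii), this is the minimax variance if and only if $\kappa\ge I_0$. Their normal limit also requires a consistent working regression, a stability condition on it, and an initial sample of order $n$. Theorem 4.1 needs none of these. If the forecast is dropped from our strata, the estimator is computable in polynomial time and has asymptotic variance at most $\sigma^2(Z)$, by Appendix E with $\kappa=\infty$ in Lemma F.2. This simpler version is minimax when $\kappa\ge I_0$.

**Oracle augmentation.** Knowledge of the index gives the bound $\sigma^2(Z,V)$. Suppose that this is below $\sigma^2(Z)$ and that $I_0<\infty$. Theorem 3.2(ii) then shows that no estimator matches the oracle uniformly for any $\kappa>0$.

**Cross-fitted machine learning.** Theorem 3.1 applies to every choice of learner. When the fitted regressions do not converge, estimates from different folds can also remain correlated (Jiang et al., 2022). The martingale structure of $S_n^*$ removes such covariance terms.

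## 6 Discussion

The bound (1) identifies when discarding the unselected predictors is efficient, and gives the exact gain available otherwise.

The full estimator sums over a list of exponential size, and its discretization is refined slowly. It establishes attainability but is not a practical algorithm. Whether $\mathcal V(\kappa)$ can be attained in polynomial time for $\kappa<I_0$ remains open.

The bound is a worst case over the distribution of the predictors. For a particular design the minimax variance can be smaller, and Theorem 3.3 does not determine its value below the threshold. The efficiency statement also requires a unique leading predictor, although the normal calibration permits ties. Finally, the argument uses independent censoring to obtain root-$n$ estimation without a consistent outcome regression.

# Appendix

The symbol $\lesssim$ hides constants that do not depend on $n$, $p$ or the stage. Supporting lemmas are in Appendix F.

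We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that a one-parameter sequence of experiments is locally asymptotically normal with information $\mathcal I>0$, and that the target has local derivative $\dot\psi$. Then the local minimax risk, with the supremum taken over finite sets of local parameters, is at least $E\ell(|\mathcal N(0,\dot\psi^2/\mathcal I)|)$.

## A Proof of Theorem 3.1

If $\kappa>0$, fix an auxiliary variable with $I:=I(V;R\mid W)<\kappa$. If $\kappa=0$, take $W=(Z,V)$. It suffices to prove the bound with $\sigma^2(W)$ in place of $\mathcal V(\kappa)$. This follows from Theorem 3.2(i), since concavity makes $\mathcal V$ continuous on $(0,\infty)$.

**Step 1: A least favorable direction.** Define the bounded function
$$
h(W,T)=\phi+a(Z)\int_0^T\{T-\mu(W,t)\}\,dH(t).
$$
By (2), $h=\phi_W$ when $\delta=1$. When $\delta=0$,
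$$
h-\phi_W=a(Z)\Big[\int_X^T\{T-\mu(W,t)\}\,dH(t)+\{T-\mu(W,X)\}H(X)\Big].
$$
Given $W$, $X=x$ and $\delta=0$, the law of $T$ is its law given $W$ and $T>x$. Both terms in brackets then have mean zero, by the definition of $\mu$. Hence $E(h\mid W,R)=\phi_W$. Also $E(\phi_W\mid W,T)=\phi$ by (4). It follows that
$$
Eh=0,\qquad E(\phi h)=E(\phi_Wh)=\sigma^2(W).
$$

Tilt the law of $(W,V,T)$ by $1+\theta h$, where $|\theta|\le c/\sqrt n$ for a fixed $c$. The pair $(W,R)$ then has relative density $1+\theta\phi_W$. The slope becomes
$$
\psi(\theta)=\psi_0+\theta\sigma^2(W)+O(\theta^2).
$$
The experiment that records $(W_i,R_i)_{i\le n}$ is locally asymptotically normal with information $\sigma^2(W)$. Its variance bound for estimating $|\psi(\theta)|$ is therefore $\sigma^2(W)$.

**Step 2: Hiding the index.** Put $d=s-1$ and $M=\lfloor(p-2)/d\rfloor$, and fix $\boldsymbol j\in\{1,\ldots,M\}^d$. For each subject, draw $(W,V,T)$ from the tilted law. Independently draw a uniform label $L\in\{1,\ldots,d\}$ and a random sign $\varepsilon$.

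Set $V_{j_L}=V$. Draw the other members of $V_1,\ldots,V_M$ independently from the untilted conditional law of $V$ given $W$.

Choose $r_n\ge1$ with $\nu(|V|>r_n)\le1/n$, and let $v^\circ$ be $v$ clipped to $[-r_n,r_n]$. The predictors are
$$
U_1=Z,\qquad U_2=\varepsilon,\qquad U_{(l,m)}=\tfrac12\{\varepsilon+1(L=l)V_m^\circ/r_n\}\quad(l\le d,\ m\le M).
$$
Any remaining predictors equal $\varepsilon$. Call the resulting law $P_{\theta,\boldsymbol j}$.

The variable
$$
V^\circ=r_n\Big\{2\sum_{l=1}^dU_{(l,j_l)}-dU_2\Big\}
$$
is an $s$-sparse index. The law of $(U_1,V^\circ,T)$ is within $O(n^{-1/2})$ of $\nu$ in total variation.

Each $U_{(l,m)}$ has variance at least $1/4$ and equals $\varepsilon/2$ with probability at least $1-1/d$. Its slope is therefore $O(1/d)$, and the variance of its influence function tends uniformly to $4\operatorname{Var}(T)$. For $\varepsilon$, the slope is zero and this variance tends to $\operatorname{Var}(T)$. Thus, for large $n$, every $P_{\theta,\boldsymbol j}$ belongs to $\mathcal P_n$ and has target $|\psi(\theta)|$.

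**Step 3: The hidden index adds no local information.** Give $\boldsymbol j$ the uniform prior, and reveal
$$
\mathcal D_0=(W_i,R_i,L_i,\varepsilon_i)_{i\le n},\qquad \mathcal D_1=(V_{im})_{i\le n,\ m\le M}.
$$
These determine the observed sample. Let $\Gamma_\theta$ be the conditional law of $\mathcal D_1$ given $\mathcal D_0$. We claim that
$$
\sup_{|\theta|\le c/\sqrt n}E_\theta\|\Gamma_\theta-\Gamma_0\|_{\rm TV}\to0. \tag{8}
$$
If $\kappa=0$, then $\mathcal D_1$ is a function of $\mathcal D_0$ and the claim is trivial. So let $\kappa>0$.

Given $\mathcal D_0$, the array splits into $d$ independent blocks according to the labels $L_i$. Block $l$ has $n_l$ rows and $M$ columns, and one uniformly located column is the true one. The decoy columns, and the true column at $\theta=0$, have respective laws
$$
\alpha_l=\bigotimes_{i:L_i=l}\mathcal L_0(V\mid W_i),\qquad \gamma_l=\bigotimes_{i:L_i=l}\mathcal L_0(V\mid W_i,R_i).
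$$
Since $I<\infty$, the density $\lambda_l=d\gamma_l/d\alpha_l$ exists almost surely. Under $\theta$, the true column has density
$$
1+\xi_l=\prod_{i:L_i=l}\frac{1+\theta E_0(h\mid W_i,V_i,R_i)}{1+\theta\phi_W(W_i,R_i)}
$$
with respect to $\gamma_l$.

Under $\gamma_l$, these factors are independent, have mean one, and are uniformly $1+O(n^{-1/2})$. Their fourth moments are $1+O(1/n)$, so all partial products are bounded in $L^4$. Burkholder's and Minkowski's inequalities, applied to the product martingale, give
$$
\|\xi_l\|_{L^4(\gamma_l)}^2\lesssim n_l/n.
$$

Choose $\epsilon>0$ with $I<(1-\epsilon)\kappa$. Apply Lemma F.1 with $b=M^{1-\epsilon}$. The chi-square divergence of the law of block $l$ under $\theta$ from its law under $0$ satisfies
$$
\chi_l^2\lesssim\frac{n_l}{n}\,e_l^{2/3},\qquad e_l=M^{-\epsilon/2}+2\gamma_l(\lambda_l>M^{1-\epsilon})^{1/2}\le3 .
$$

At $\theta=0$, $\log\lambda_1$ evaluated at the true column is a sum of $n_1$ independent copies of the conditional information density. That density is integrable and has mean $I$. Moreover, $n/d\to\infty$, $dn_1/n\to1$ in $L^1$, and $\log M\sim\kappa n/d$. The law of large numbers gives $E_0\gamma_1(\lambda_1>M^{1-\epsilon})\to0$. By symmetry,
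$$
E_0\sum_l\frac{n_l}{n}e_l^{2/3}=E_0\Big[\frac{dn_1}{n}e_1^{2/3}\Big]\to0 .
$$

Conditional independence of the blocks gives $\|\Gamma_\theta-\Gamma_0\|_{\rm TV}^2\le\exp(\sum_l\chi_l^2)-1$. Since total variation is bounded, (8) follows with $E_0$ in place of $E_\theta$. The likelihood ratio of $\mathcal D_0$ has second moment $\{1+\theta^2\sigma^2(W)\}^n=O(1)$, so Cauchy–Schwarz gives (8).

**Step 4: Reduction.** Given $(W_i,R_i)_{i\le n}$, generate the labels and signs, draw $\mathcal D_1$ from $\Gamma_0$, and apply $\hat\Psi_n$ to the resulting sample. This is a randomized estimator in the experiment of Step 1.

By (8) and boundedness of $\ell$, its risk differs by $o(1)$ from the risk of $\hat\Psi_n$ averaged over $\boldsymbol j$. That average is at most the maximal risk over $\mathcal P_n$. Since $c$ was arbitrary, the local asymptotic minimax theorem completes the proof. ∎

## B Proof of Theorem 3.2

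Attainment follows from Lemma F.2, applied to a maximizing sequence.

Given two auxiliary variables, choose between them with an independent coin and include the coin in $W$. Both $\sigma^2(W)$ and $I(V;R\mid W)$ are then the corresponding averages. Thus $\mathcal V$ is concave, and it is clearly nondecreasing.

Every $W$ has $\sigma^2(W)\le\sigma^2(Z)$, and $W=Z$ is feasible when $\kappa\ge I_0$.

The choice $W=(Z,V)$ is feasible at $\kappa=0$. Conversely, suppose that $I(V;R\mid W)=0$. For bounded $g$ we have $E_C\{\delta g(X)H(X)\}=g(T)$, so $T$ and $V$ are conditionally independent given $W$. Therefore $\sigma^2(W)=\sigma^2(W,V)\le\sigma^2(Z,V)$. This proves (i), and (ii) follows by concavity.

For (iii), suppose that $\sigma^2(W)=\sigma^2(Z)$. By (5) and orthogonality,
$$
E\Big[a(Z)^2\int_0^T\{\mu(W,t)-\mu(Z,t)\}^2dH(t)\Big]=0.
$$
Let $\tau_W>0$ be the upper endpoint of the conditional law of $T$ given $W$. Almost surely $a(Z)\ne0$, and both functions $\mu$ are right-continuous on $[0,\tau_W)$. Since $dH$ has full support, they agree throughout that interval.

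Put $J_W(t)=\int_t^1P(T>u\mid W)\,du$, and define $J_Z$ in the same way. Because $T>0$ almost surely,
$$
J_W(0)=\mu(W,0),\qquad (\log J_W)'(t)=-\frac1{\mu(W,t)-t}\quad\text{for almost every }t<\tau_W.
$$
The same equations hold for $J_Z$. Hence $J_W=J_Z$ on $[0,\tau_W)$, and by continuity both vanish from $\tau_W$ onward.

It follows that $T$, and therefore $R$, is independent of $W$ given $Z$. The chain rule gives
$$
I(V;R\mid W)=I(V,W;R\mid Z)\ge I_0.
$$
Together with attainment, this proves (iii). ∎

## C Proof of Theorem 3.3

Under a base law, the central limit theorem and dominated convergence show that the leading predictor, index and outcome converge jointly in law to $\nu$. They also show that the law of $(U_1,T)$ converges in total variation.

Bessel's inequality and symmetry make the slopes in $S$ of order $s^{-1/2}$. The remaining signs have slope zero. In both cases $E\phi_k^2\to\operatorname{Var}(T)$. A density perturbation of size $\epsilon_n$ changes these quantities by $o(1)$, which proves the inclusion.

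For the lower bound, split the signs into $s$ blocks of $M=\lfloor(p-1)/s\rfloor$ columns, ignoring any remainder. Form $S$ by choosing one column uniformly from each block. Tilt the base law as in Step 1 of Appendix A, with $W=Z=U_1$ and $h$ computed under the base law.

The $(Z,R)$ experiments are locally asymptotically normal. Their information and slope derivative both tend to $\sigma^2(Z)$, by the convergence in total variation. It therefore suffices to show the following for $\theta=O(n^{-1/2})$: the mixture over $S$ approaches, in total variation, the law under which the sign matrix is uniform and independent of $(Z_i,R_i)_{i\le n}$. Denote expectation under the latter law by $E_*$.

Let $r(\boldsymbol x\mid Z,R)$ be the conditional density of the $s$ active signs of one subject, relative to uniform signs. It is symmetric in $\boldsymbol x$ and uniformly bounded away from zero and infinity. The central limit theorem and dominated convergence give $E_*(r\log r)\to I_0$.

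Choose $\epsilon>0$ with $I_0+\epsilon<(1-2\epsilon)\kappa$. A Taylor expansion gives a fixed $t\in(0,1]$ such that, for large $n$,
$$
E_*r^{1+t}\le1+t(I_0+\epsilon).
$$

For $A\subseteq\{1,\ldots,s\}$, let $r_A$ be $r$ averaged over the signs outside $A$. Put $\varphi(|A|)=E_*r_A^{1+t}$. The functional $g\mapsto Eg^{1+t}-(Eg)^{1+t}$ is convex on nonnegative functions (Latała and Oleszkiewicz, 2000). Apply it in one sign and use Jensen's inequality in another. This shows that the increments of $\varphi$ are nondecreasing. Since $\varphi(0)=1$,
$$
\varphi(m)\le1+mt(I_0+\epsilon)/s. \tag{9}
$$

For a given $S$, let $\lambda_{S,A}$ be the product of $r_A$ over the $n$ subjects. Write $\lambda_S$ when $A$ is the full set, and let
$$
\Omega_S=\{\lambda_{S,A}\le M^{(1-\epsilon)|A|}\text{ for every }A\}.
$$
We have $\log M\sim\kappa n/s$, and $sM^{-c}\to0$ for every $c>0$. By Markov's inequality and (9), for large $n$,
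$$
E_*\lambda_S1_{\Omega_S^c}\le\sum_{A\ne\emptyset}\varphi(|A|)^nM^{-t(1-\epsilon)|A|}\le(1+M^{-t\epsilon})^s-1\to0.
$$

Suppose that $S$ and $S'$ agree exactly in the blocks in $A$. Integrating out the unshared columns gives
$$
E_*\lambda_S\lambda_{S'}1_{\Omega_S\cap\Omega_{S'}}\le E_*\lambda_{S,A}^21\{\lambda_{S,A}\le M^{(1-\epsilon)|A|}\}\le M^{(1-\epsilon)|A|}.
$$
Such pairs form a proportion at most $M^{-|A|}$ of all pairs. The average of $\lambda_S1_{\Omega_S}$ over $S$ therefore has mean tending to one and second moment at most $(1+M^{-\epsilon})^s\to1$. Hence the untruncated mixture likelihood ratio tends to one in $L^1$, as required. ∎

## D Proof of Theorem 4.1

Fix a stage $j$ and condition on $\mathcal O_j$. The operator $P$ integrates over a new subject with all fitted quantities held fixed. Let $\psi$, $e$ and $v$ be the true slope, mean and variance for $Z=U_{k_j}$. Let $\mu_j(w,t)=E(T\mid c_j=w,T>t)$, and put
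$$
\sigma_j^2=P\phi_{k_j}^2+P\Big[a(Z)^2\int_0^T\{T-\mu_j(W,t)\}^2dH(t)\Big]\ge\eta.
$$
All constants in this section depend only on $\eta$. The functions $S_j$ are uniformly bounded.

**Step 1: Nuisance estimates.** By Lemma F.3, the bounded estimates $\hat e$, $\hat t$, $\hat v$ and $\hat\psi$ have mean squared errors $O(1/q)$.

Consider $\hat\mu(w,t)$ with the true $H$ substituted for $\hat H'$. Before truncation, it averages $m\sim\operatorname{Bin}(q,p_w)$ bounded variables with mean $\mu_j(w,t)$, where
$$
p_w=P(W=w,X>t)\ge\eta P(W=w,T>t).
$$
Its mean squared error is at most a constant times $E(m+1)^{-1}\le1/(qp_w)$. Restoring $\hat H'$ changes it by $O(\|\hat H'-H\|_\infty)$. Summing over strata gives, uniformly in $t$,
$$
E\,P\big[1(T>t)\{\hat\mu(W,t)-\mu_j(W,t)\}^2\big]\lesssim n^{1/3}/q\lesssim n^{-1/2}. \tag{10}
$$

**Step 2: Bias.** Put $\hat a(z)=(z-\hat e)/\hat v$ and
$$
D(t)=P\big[\hat a(Z)1(T>t)\{T-\hat\mu(W,t)\}\big].
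$$
Direct calculation using (3) gives
$$
\begin{aligned}
PS_j-\psi={}&(\hat\psi-\psi)(1-v/\hat v)+\frac{(e-\hat e)(ET-\hat t)-\hat\psi(e-\hat e)^2}{\hat v}\\
&+\int DG\,d(\hat H-H)+\int D(\hat H-H)\,dG.
\end{aligned}
$$
The first line is $O(1/q)$ in $L^1$.

The stratum determines $\bar Z$, so $P[\hat a(\bar Z)1(T>t)\{T-\mu_j(W,t)\}]=0$. Also $|\hat a(Z)-\hat a(\bar Z)|\lesssim n^{-1/4}$. With (10), this gives $E\|D\|_{L^2(dH)}\lesssim n^{-1/4}$.

The function $D$ is independent of the second window. Applying Lemma F.3 conditionally on $D$, we obtain
$$
E|PS_j-\Psi_{k_j}|\lesssim q^{-1}+q^{-1/2}n^{-1/4}=o(n^{-1/2}). \tag{11}
$$

**Step 3: Variance.** Apply Lemma F.3 conditionally on the first window and the new subject. It gives
$$
EP|Y(\hat H,\hat\mu)-Y(H,\hat\mu)|\lesssim q^{-1/2}.
$$
By (10),
$$
EP|Y(H,\hat\mu)-Y(H,\mu_j)|\le2EP\int_0^X|\hat\mu-\mu_j|\,dH\lesssim n^{-1/4}.
$$
Thus $S_j-\psi$ differs by $O(n^{-1/4})$ in mean from the bounded function $\phi_{k_j}+a(Z)\{Y(H,\mu_j)-T\}$. By (4), that function has variance $\sigma_j^2$. The third window is independent of $S_j$, so
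$$
E|\operatorname{Var}_P(S_j)-\sigma_j^2|+E|\hat\sigma_j^2-\sigma_j^2|\lesssim n^{-1/4}. \tag{12}
$$

**Step 4: The normal limit.** By (11),
$$
\frac{\sqrt N(S_n^*-\Psi_n^*)}{\bar\sigma_n}=\sum_j\frac{m_j\{S_j(O_{j+3q+1})-PS_j\}}{\sqrt N\,\hat\sigma_j}+o_p(1).
$$
The summands are martingale differences for the filtration $(\mathcal O_{j+3q+1})$, and they are uniformly $O(N^{-1/2})$. By (12), their conditional variances sum to $1+o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves the first assertion.

By Hoeffding's inequality, a union bound and Lemma F.3, the slopes used for selection have error $O_p(\sqrt{\log(n\vee p)/q})$, uniformly over stages and predictors. The same bound therefore holds for $\max_j(\Psi-m_j\Psi_{k_j})$. Under (A.5), this maximum is at most $a_n$ with probability tending to one. Hence $\sqrt N(\Psi-\Psi_n^*)=o_p(1)$. ∎

## E Proof of Theorem 4.2

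Take $P_n\in\mathcal P_n$, with corresponding $k$ and $\boldsymbol\beta$. The gap $\Delta$ implies (A.5). By the last paragraph of Appendix D, $k_j=k$ at every stage with probability tending to one.

Choose a set of $s$ predictors containing the support of $\boldsymbol\beta$. Let $\hat{\boldsymbol\beta}$ be the listed representative of its equivalence class. By (6) and $s=o(n)$,
$$
N^{-1}\log\{1/\pi(\hat{\boldsymbol\beta})\}\le\kappa+o(1). \tag{13}
$$

Define
$$
d_n=\max_{1\le l\le B}P\big\{1(\boldsymbol\beta^{\mathsf T}\boldsymbol U>t_l)\ne1(\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U>t_l)\big\}.
$$
None of these events occurs among the first $q$ observations. Symmetric differences of two half-spaces in $\mathbb R^s$ form a class of VC dimension $O(s)$. The uniform law of large numbers for VC classes gives $Ed_n\lesssim\sqrt{s/q}\to0$.

Along any sequence of samples with $d_n\to0$, we have
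$$
[\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U]-\boldsymbol\beta^{\mathsf T}\boldsymbol U\to0
$$
in probability for a new subject. To see this, use tightness to restrict the true index to a fixed bounded interval. For any fixed mesh, a bounded number of the thresholds $t_l$ divide that interval into pieces of that mesh. The two indices lie in the same piece, except on an event of probability $O(d_n)$. Consequently $(U_k,[\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U],T)$ converges in law to $\nu$.

Given the sample, draw a new subject and an independent uniform stage $J$, and put $W=c_J(\boldsymbol U,\zeta)$. Call this law $\bar P$. Lemma F.4 and (13) give
$$
I_{\bar P}\big([\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U];\bar R\mid W\big)\le\kappa+o_p(1). \tag{14}
$$

Suppose that all $k_j=k$. Then $W$ determines $U_k$ to within $n^{-1/4}$. At each stage, $\mu_j$ minimizes the integrated squared error with weight $a(\bar U_k)^2$. Replacing this weight by $a(U_k)^2$ changes the error by $O(n^{-1/4})$. Averaging over stages gives
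$$
\frac1N\sum_j\sigma_j^2\le P\phi_k^2+\inf_{0\le g\le1}\bar P\Big[a(U_k)^2\int_0^T\{T-g(W,t)\}^2dH(t)\Big]+O(n^{-1/4}). \tag{15}
$$
Here $P\phi_k^2$ converges to its value under $\nu$, and $a$ converges uniformly to its counterpart under $\nu$.

Suppose that the left side of (15) exceeds $\mathcal V(\kappa)+\epsilon$ with probability not tending to zero, for some $\epsilon>0$. Along a subsequence we can then choose samples on which it does so, all $k_j=k$, $d_n\to0$, and the information in (14) has upper limit at most $\kappa$. These samples contradict Lemma F.2. By (12),
$$
\bar\sigma_n^2\le\frac1N\sum_j\hat\sigma_j^2\le\mathcal V(\kappa)+o_p(1).
$$

Since $N/n\to1$, Theorem 4.1 and monotonicity of $\ell$ give
$$
\limsup_nE_{P_n}\ell\big(\sqrt n\,|S_n^*-\Psi(P_n)|\big)\le E\,\ell\big(|\mathcal N(0,\mathcal V(\kappa))|\big).
$$
The sequence $P_n$ was arbitrary, so the bound is uniform over $\mathcal P_n$. Theorem 3.1 supplies the reverse inequality. ∎

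## F Supporting lemmas

The first lemma uses the truncation argument familiar from soft covering and importance sampling (Chatterjee and Diaconis, 2018).

**Lemma F.1.** *Let $\gamma$ and $\alpha$ be probability measures with $d\gamma/d\alpha=\lambda$. Let $\xi\ge-1$ satisfy $\gamma\xi=0$. Draw $M$ independent columns, with one uniformly located column from $(1+\xi)\gamma$ and the others from $\alpha$. Call the law of the array $\mathbb Q_\xi$. For every $b>0$,*
$$
\chi^2(\mathbb Q_\xi\Vert\mathbb Q_0)\le\|\xi\|_{L^4(\gamma)}^2\Big\{\sqrt{b/M}+2\gamma(\lambda>b)^{1/2}\Big\}^{2/3}.
$$

*Proof.* The likelihood ratio is $1+A$, where
$$
A=\frac{\sum_m\lambda(x_m)\xi(x_m)}{\sum_m\lambda(x_m)}.
$$
Under $\mathbb Q_0$, this is the conditional mean of $\xi$ at the special column, given the array. Hence $\|A\|_4\le\|\xi\|_{L^4(\gamma)}$. Also,
$$
\mathbb Q_0|A|=\alpha^{\otimes M}\Big|\frac1M\sum_m\lambda(x_m)\xi(x_m)\Big|.
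$$
Split $\lambda\xi$ according to whether $\lambda\le b$, and center both parts under $\alpha$. Their means sum to zero.

The first part contributes at most $\sqrt{b/M}\,\|\xi\|_{L^2(\gamma)}$, by a variance bound. The second contributes at most
$$
2\gamma\{|\xi|1(\lambda>b)\}\le2\|\xi\|_{L^2(\gamma)}\gamma(\lambda>b)^{1/2}.
$$
Hölder's inequality, in the form $\|A\|_2^2\le\|A\|_1^{2/3}\|A\|_4^{4/3}$, finishes the proof. ∎

**Lemma F.2.** *Let $(Z_n,V_n,T_n)$ take values in $[-1,1]\times\mathbb R\times[0,1]$ and converge in law to $\nu$. Let $W_n$ satisfy $E\operatorname{Var}(Z_n\mid W_n)\to0$. Let $C$ be independent of these variables, with survival function $G$. Let $R_n$ be a function of $(T_n,C)$ that is uniformly within $o(1)$ of $(T_n\wedge C,1(T_n\le C))$.*

*If $\limsup I(V_n;R_n\mid W_n)\le\kappa\le\infty$, then some auxiliary variable $W$ satisfies $I(V;R\mid W)\le\kappa$ and*
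$$
E\phi^2+\limsup_n\inf_{0\le g\le1}E\Big[a(Z_n)^2\int_0^{T_n}\{T_n-g(W_n,t)\}^2dH(t)\Big]\le\sigma^2(W),
$$
*where $a$ and $E\phi^2$ are computed under $\nu$.*

*Proof.* Pass to a subsequence realizing the last upper limit. Let $\Pi_n$ be the conditional law of $(Z_n,V_n,T_n)$ given $W_n$. These random probability measures are tight because their means are tight. Along a further subsequence, $\Pi_n$ converges in law to some $\Pi$ with mean $\nu$.

Draw $(Z,V,T)$ from $\Pi$ and set $W=\Pi$. The variance of the first coordinate is a bounded continuous function of the measure. Thus $E\operatorname{Var}(Z\mid W)=0$, and $W$ is an auxiliary variable.

Given $\Pi_n$, let $V_n'$ be an independent copy of $V_n$. Then
$$
I(V_n;R_n\mid W_n)=\operatorname{KL}\big\{\mathcal L(\Pi_n,V_n,R_n)\,\Vert\,\mathcal L(\Pi_n,V_n',R_n)\big\}.
$$
Both laws converge weakly to their counterparts for $\Pi$. This holds because the censoring map is continuous outside the null event $\{T=C\}$. Lower semicontinuity of relative entropy gives $I(V;R\mid W)\le\kappa$.

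For a continuous $g$ with values in $[0,1]$, the map
$$
(\varpi,z,y)\mapsto a(z)^2\int_0^y\{y-g(\varpi,t)\}^2dH(t)
$$
is bounded and continuous, since $H$ is continuous. As $\Pi_n$ is a function of $W_n$, the upper limit in the statement is at most the expectation of this map at $(\Pi,Z,T)$. Such functions $g$ approximate $\mu$ in $L^2(\mathcal L(\Pi)\otimes dH)$. The result follows from (5). ∎

**Lemma F.3.** *Under (A.2), the estimate $\hat H$ from a block of $q$ observations satisfies $E\|\hat H-H\|_\infty^2\lesssim1/q$. For each fixed bounded measurable $g$,*
$$
E\Big|\int g\,d(\hat H-H)\Big|\lesssim q^{-1/2}\|g\|_{L^2(dH)}.
$$
*The constants depend only on $\eta$.*

*Proof.* Let $y(t)=P(X\ge t)$ and $F(t)=P(X\le t,\delta=0)$, with empirical versions $\hat y$ and $\hat F$. The event $\Omega=\{\hat y(1)\ge\eta/2\}$ fails with probability at most $e^{-q\eta^2/2}$. Off $\Omega$ we have $\hat H=1$, so that event contributes no more than the stated bounds.

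Let $M^C$ be the aggregated censoring martingale. On $\Omega$, the Kaplan–Meier identity (Gill, 1980) reads
$$
\frac{\hat G(t)}{G(t)}-1=-\int_0^t\frac{\hat G(u-)}{G(u)}\,\frac{1\{\hat y(u)\ge\eta/2\}}{q\hat y(u)}\,dM^C(u).
$$
The right side is a martingale with predictable variation $O(1/q)$. Doob's inequality gives the first assertion.

On $\Omega$ we have $d\hat H=(\hat H/\hat y)\,d\hat F$, while $dH=(H/y)\,dF$. Therefore
$$
\int g\,d(\hat H-H)=\int g\Big(\frac{\hat H}{\hat y}-\frac Hy\Big)d\hat F+\int\frac{gH}{y}\,d(\hat F-F).
$$
The last term has variance $O(q^{-1}\int g^2dH)$.

For the other term, the first assertion and the Dvoretzky–Kiefer–Wolfowitz inequality give $E\|\hat H/\hat y-H/y\|_\infty^21_\Omega\lesssim1/q$. Also $E(\int|g|\,d\hat F)^2\le\int g^2dH$. Cauchy–Schwarz completes the proof. ∎

**Lemma F.4.** *Let $\hat{\boldsymbol\beta}$ be an $\mathcal O_q$-measurable entry of the list in Section 4.1, and let $\bar P$ be as in Appendix E. Then*
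$$
I_{\bar P}\big([\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U];\bar R\mid W\big)\le N^{-1}\log\{1/\pi(\hat{\boldsymbol\beta})\}+o_p(1).
$$

*Proof.* By (7), averaging over $\zeta_{j+1}$ gives $E(K_{j+1}\mid\mathcal O_j)\le(1+2/B)K_j$. Since $K_q=1$, Markov's inequality shows that, with probability at least $1-1/n$,
$$
\log K_{q+N,\hat{\boldsymbol\beta}}\le\log\{1/\pi(\hat{\boldsymbol\beta})\}+2N/B+\log n. \tag{16}
$$

Write $\bar V_i=[\hat{\boldsymbol\beta}^{\mathsf T}\boldsymbol U_i]$. Let $\widehat{\operatorname{Ent}}$ and $\hat I$ denote entropy and information under the empirical law of $(\bar V_i,W_i,\bar R_i)$, for $q<i\le q+N$.

Consider a cell $(v,w)$ with $m$ observations and outcome counts $m_r$. The product of its sequential estimates $\hat f$ equals
$$
\frac{(2B-1)!\prod_rm_r!}{(m+2B-1)!}\ \ge\ (n+1)^{-2B}\prod_r(m_r/m)^{m_r}.
$$
There are at most $(B+1)n^{1/3}$ cells. The logarithm of the numerator of $K_{q+N,\hat{\boldsymbol\beta}}$ is therefore at least $-N\widehat{\operatorname{Ent}}(\bar R\mid\bar V,W)-o(n)$.

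The forecast $f_i$ is a function of $W_i$, so the logarithm of the denominator is at most $-N\widehat{\operatorname{Ent}}(\bar R\mid W)$. With (16), this gives
$$
\hat I(\bar V;\bar R\mid W)\le N^{-1}\log\{1/\pi(\hat{\boldsymbol\beta})\}+o_p(1).
$$

It remains to replace the empirical law by $\bar P$. The triple takes at most $D_n=2B(B+1)n^{1/3}$ values. At each value, the difference between the two probabilities is an average of $N$ martingale differences bounded by one. The $\ell^1$ distance $\tau_n$ between the laws therefore satisfies
$$
E\tau_n\le D_n/\sqrt N=n^{-1/6+o(1)}.
$$
When $\tau_n\le1/2$, their entropies differ by at most $\tau_n\log(D_n/\tau_n)$ (Cover and Thomas, 2006, Theorem 17.3.3). The same bound applies to their marginals. The two conditional mutual informations thus differ by $o_p(1)$. ∎
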